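# A ONE-CYCLE PROOF OF THE MAIN THEOREM OF THE GENERAL MARKOV DECISION METHOD

Claude

*Autonomous unpublished manuscript*

**CONTENTS**

0\. INTRODUCTION

1\. MODEL AND MAIN THEOREM
1.1. The ingredients of the model. 1.2. Cycles and the average cost. 1.3. Statement and proof of the main theorem.

2\. APPLICATION TO POLICY ITERATION
2.1. The method. 2.2. A single step. 2.3. Convergence.

REFERENCES

## 0. INTRODUCTION

This paper concerns the Markov decision model of De Leve (1964), in the regenerative form studied by De Leve and Tijms (1974), cited below as DT. A strong Markov process is controlled by instantaneous interventions, and a policy is judged by its *long-run average cost*. The result that DT call their main theorem (Theorem 1.3) compares two policies $z$ and $z_1$. If following $z$ through its first intervention, and $z_1$ afterwards, never raises the relative value of $z_1$, then $z$ costs no more than $z_1$. The same holds with the inequalities reversed. We give a self-contained proof under part of the assumptions of DT: each policy has a regeneration state, cycles have finite means, and certain auxiliary functions are bounded or integrable.

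The last step of the original proof is short, but it needs a formula for the average cost in terms of a stationary distribution. That formula is obtained in Theorems 1.1 and A.1 of DT from the key renewal theorem, an ergodic theorem for Harris chains, Fatou's lemma for varying measures and a limit argument for semi-Markov processes. We use none of these. We add up the increments of a single function over a single cycle, and the sum vanishes because the cycle ends where it began. The only tools are the strong Markov property and the strong law of large numbers.

The argument gives an exact identity, and this also shortens the longest proof of DT, that of the convergence of policy iteration (their Theorem 1.9). Here we use, as they do, two conditions on optimal stopping, bounds that are uniform in the policy, and a common regeneration state with one feasible decision. Adding the identity over the iterations shows that the $m$-th policy costs at most $O(1/m)$ more than any fixed policy. No limit of the relative values has to be constructed.

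The model is treated again in De Leve, Federgruen and Tijms (1977), and its finite version in Weeda (1979); our comparisons refer to the text of DT. For other models, policy iteration on infinite state spaces is studied by Federgruen and Tijms (1978), Meyn (1997) and Costa and Dufour (2009), who pass to a limit of the relative values.

The devices we use are not new. Summation over a cycle is classical, cf. Pitman (1977), and the cycle measure is, after normalization, the stationary distribution of DT. What we avoid is its limit theory. Our identity is a form of the performance difference formula, which goes back to Howard (1960). Telescoping that formula over the iterations is an idea used by Agarwal et al. (2021) for discounted policy gradient methods. From DT we take relation (1.6), the alternation between two stopping sets in Lemma 2.1, and the observation that successive relative values are nearly decreasing.

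Chapter 1 contains the complete proof of the main theorem, and chapter 2 treats policy iteration. All sets and functions are Borel, and transition probabilities depend measurably on the initial state.

## 1. MODEL AND MAIN THEOREM

### 1.1. *The ingredients of the model*

This section recalls the model and fixes the notation.

**PROPERTY 1.** *The state space $X$ lies in a Euclidean space. Without interventions the state follows the natural process. This is a time-homogeneous strong Markov process whose paths are right continuous, with finitely many jumps in bounded intervals.*

**PROPERTY 2.** *Each state $x$ has a finite set $D(x)$ of decisions. The null-decision lets the natural process run. Any other decision $d$ is an intervention, and moves the system at once to a random state $T_{x,d}$. The states that admit an intervention form the set $X_0$. Those that do not admit the null-decision form a closed set $A_0$.*

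**PROPERTY 3.** *There are non-negative running costs, jump costs and intervention costs, the last denoted by $c(x,d)$. Two closed sets $A_{01},A_{02}\subseteq A_0$ are given, and the natural process reaches each of them almost surely from every state. For the natural process started in $x$, let $k_0(x)$ be the expected cost up to and including its arrival in $A_{01}$, and let $t_0(x)$ be the expected time to reach $A_{02}$. These functions vanish on $A_{01}$ and $A_{02}$ respectively. For an intervention $d\in D(x)$, put*
$$k(x;d)=c(x,d)+Ek_0(T_{x,d})-k_0(x),\qquad t(x;d)=Et_0(T_{x,d})-t_0(x),$$
*where all terms are finite.*

Both $k$ and $t$ may be negative.

**PROPERTY 4.** *A policy $z$ in the given class $Z$ chooses a decision $z(x)\in D(x)$ in each state. The set $A_z$ on which it intervenes is closed, and $T_{x,z(x)}\notin A_z$ almost surely for $x\in A_z$.*

A closed set $A$ with $A_0\subseteq A\subseteq X_0$ will be called a *stopping set*. Every $A_z$ is a stopping set, and so are the union and the intersection of two stopping sets. Let $S[x,A]$ be the first state in $A$ of the natural process started in $x$, and put
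$$H_Af(x)=Ef(S[x,A]).$$
The function $H_Af$ is determined by the values of $f$ on $A$, and equals $f$ there. For a policy $z$ we write $H_z=H_{A_z}$ and, for $x\in A_z$,
$$k_z(x)=k(x;z(x)),\qquad t_z(x)=t(x;z(x)),\qquad M_zf(x)=Ef(T_{x,z(x)}).$$

### 1.2. *Cycles and the average cost*

Under policy $z$, the successive states $I_0,I_1,\dots$ in which an intervention is made form a Markov chain on $A_z$ with transition operator $P_z=M_zH_z$. The following two assumptions hold throughout, for every $z\in Z$. They correspond to assumptions 2, 3 and 5 of DT.

**ASSUMPTION 1.** *There is a state $s_z\in A_z$ such that $N=\inf\{n\ge1: I_n=s_z\}$ is almost surely finite for every $I_0$, and has finite mean when $I_0=s_z$. From every initial state, the time and the cost until the first return to $s_z$ have finite means.*

For $x\in A_z$, put
$$U_zf(x)=E\Big[\sum_{n=0}^{N-1}f(I_n)\ \Big|\ I_0=x\Big].$$

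**ASSUMPTION 2.** *The functions $k_z$ and $t_z$ are bounded, and $U_zk_0(s_z)$ and $U_zt_0(s_z)$ are finite.*

DT state the second half as the integrability of $k_0$ and $t_0$ with respect to a measure $Q$. This is the same condition, since their definition (A.3) reads $\int f\,dQ=U_zf(s_z)/U_z1(s_z)$.

A *cycle* begins with an intervention in $s_z$ and ends with the next arrival in $s_z$. Let $K_z$ be its mean cost and $L_z$ its mean length. We have $L_z>0$, because an intervention leads out of the closed set $A_z$ and paths are right continuous.

The *average cost* $g(z)$ is the almost sure limit of the cost in $[0,t)$ divided by $t$. It is given by the renewal-reward formula
$$g(z)=K_z/L_z. \tag{1.1}$$
Indeed, let $R_m$ be the epoch at which the $m$-th cycle ends, and let $C_m$ be the total cost up to the end of that cycle. The cycles are independent and identically distributed, so $R_m/m\to L_z$ and $C_m/m\to K_z$ almost surely. For $R_m<t\le R_{m+1}$, the cost in $[0,t)$ divided by $t$ lies between $C_m/R_{m+1}$ and $C_{m+1}/R_m$. This gives (1.1).

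### 1.3. *Statement and proof of the main theorem*

For a real number $g$ and a bounded function $u$ on $X$, define the bounded function
$$G_z^gu=H_z(k_z-g\,t_z+M_zu).$$
The functional equations (1.13) and (1.14) of DT for policy $z$ say that $v=k_z-gt_z+P_zv$ on $A_z$ and $v=H_zv$ on $X$. Together they are equivalent to
$$v=G_z^gv. \tag{1.2}$$
If $(g,v)$ solves (1.2) for a policy $z_1$, then $v$ is the relative value $v(z_1;\cdot)$ of DT, and $G_z^gv$ is their function $v([z]z_1;\cdot)$.

**THEOREM 1.1** (main theorem). *Suppose that assumptions 1 and 2 hold. Let $z,z_1\in Z$, and let $(g,v)$ be a bounded solution of (1.2) for $z_1$. Then $g=g(z_1)$. If $G_z^gv\le v$ on $A_z\cup A_{z_1}$, and in particular if this holds on $X_0$, then $g(z)\le g(z_1)$. If $G_z^gv\ge v$ on that set, then $g(z)\ge g(z_1)$.*

We begin with two immediate consequences of the Markov property.

**LEMMA 1.1.** (a) *Let $A$ and $B$ be stopping sets, and let $f_1=H_Af_1$ and $f_2=H_Bf_2$ be bounded. If $f_1\le f_2$ on $A\cup B$, then $f_1\le f_2$ on $X$.*

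(b) *If $x\in A_z$, $P_z|f|$ is finite and $U_z|f|(x)<\infty$, then*
$$U_z(f-P_zf)(x)=f(x)-f(s_z). \tag{1.3}$$

PROOF. (a) The natural process reaches $A\cup B$ no later than it reaches $A$ or $B$. By the strong Markov property, $f_i=H_{A\cup B}f_i$ for $i=1,2$, and the assertion follows.

(b) We may suppose $f\ge0$. The event $\{N>n\}$ is determined by $I_0,\dots,I_n$. Hence
$$U_zP_zf(x)=E\Big[\sum_{n=0}^{N-1}f(I_{n+1})\ \Big|\ I_0=x\Big]=U_zf(x)-f(x)+f(s_z).\qquad\square$$

For a bounded function $f$ on $X$, let
$$\Lambda_zf=U_zM_zf(s_z). \tag{1.4}$$
This is the expected sum of $f$ over the states produced by the interventions of one cycle. The functional $\Lambda_z$ is linear and positive, and $\Lambda_z1=E(N\mid I_0=s_z)$.

**LEMMA 1.2.** *For every $z\in Z$, real $g$ and bounded $u$,*
$$L_z\,\{g(z)-g\}=\Lambda_z(G_z^gu-u). \tag{1.5}$$

PROOF. We omit the index $z$ from $P,M,U,H,k,t$ and $s$. Let $\kappa(x)$ and $\tau(x)$ be the expected cost and time from an intervention in $x\in A_z$ to the next arrival in $A_z$. The cost includes that of the intervention and that of the arrival. Conditioning on $I_0,\dots,I_n$ in the $n$-th piece of a cycle gives $K_z=U\kappa(s)$ and $L_z=U\tau(s)$.

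The natural process cannot reach $A_{01}$ or $A_{02}$ before it reaches $A_z$. Splitting its path at the arrival in $A_z$, we get
$$k=\kappa+Pk_0-k_0,\qquad t=\tau+Pt_0-t_0\qquad\text{on }A_z. \tag{1.6}$$

Now put $w=G_z^gu$ and
$$h=w+k_0-g\,t_0 .$$
On $A_z$ we have $w=k-gt+Mu$, and $Pw=Mw$ because $w=Hw$. Therefore, by (1.6),
$$h-Ph=\kappa-g\tau-M(w-u).$$
Apply $U$ at the state $s$. By assumptions 1 and 2, $U|h|(s)<\infty$, so the left side gives $0$ by (1.3). The right side gives $K_z-gL_z-\Lambda_z(w-u)$. In view of (1.1), this is (1.5). $\square$

PROOF OF THEOREM 1.1. Relation (1.5) for the policy $z_1$, with $u=v$, gives $g=g(z_1)$. By Lemma 1.1(a), either inequality between $G_z^gv$ and $v$ extends from $A_z\cup A_{z_1}$ to $X$. By (1.5) for the policy $z$, the same inequality holds between $g(z)$ and $g$. $\square$

**REMARK 1.1.** Assumptions 1 and 4 of DT were not used. Their proof also stops the natural process on $X_0$, which need not be closed. Using $A_z\cup A_{z_1}$ avoids this point.

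**REMARK 1.2.** Relations (1.3) and (1.6) give $U_zk_z(s_z)=K_z$ and $U_zt_z(s_z)=L_z$. With (1.1), this is the average cost formula of DT. It also shows that $U_zr(s_z)=0$ for $r=k_z-g(z)t_z$. If $U_z1$ is bounded, conditioning on $I_1$ then gives $U_zr=r+P_zU_zr$. In that case $(g(z),H_zU_zr)$ is a bounded solution of (1.2).

## 2. APPLICATION TO POLICY ITERATION

### 2.1. *The method*

Starting from any $z_1\in Z$, the method of DT passes from $z_n$ to $z_{n+1}$ by three operations.

(a) *Value determination.* Take a bounded solution $(g_n,v_n)$ of (1.2) for $z_n$. By Theorem 1.1, $g_n=g(z_n)$.

(b) *Policy improvement.* Put $q(x,d)=v_n(x)$ if $d$ is the null-decision, and
$$q(x,d)=k(x;d)-g_nt(x;d)+Ev_n(T_{x,d})$$
otherwise. Let $z_n'(x)$ minimize $q(x,\cdot)$ over $D(x)$, keeping $z_n(x)$ whenever it is a minimizer. Write $C=A_{z_n'}$ and $f=G_{z_n'}^{g_n}v_n$.

(c) *Cutting.* Choose a stopping set $A\subseteq C$ such that $H_Af\le H_Bf$ on $C$ for all stopping sets $B\subseteq C$. Let $z_{n+1}$ agree with $z_n'$ on $A$ and take the null-decision elsewhere.

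As in DT, the policies $z_n'$ and $z_{n+1}$ are supposed to belong to $Z$. DT take the smallest set $A$ in (c); we allow any. We need their assumptions 6 and 7.

**ASSUMPTION 3.** *At each step there is a stopping set $A'$ such that $H_{A'}f\le H_Bf$ on $X_0$ for all stopping sets $B$.*

**ASSUMPTION 4.** *For every stopping set $B$ and every initial state, the natural process almost surely passes from $X\setminus B$ into $B$ only finitely often before reaching $A_0$.*

### 2.2. *A single step*

This section shows that operations (b) and (c) together minimize $G_z^{g_n}v_n$ over $Z$.

**LEMMA 2.1.** *Under assumptions 1–4, for all $z\in Z$,*
$$G_{z_{n+1}}^{g_n}v_n\le G_z^{g_n}v_n\qquad\text{on }X. \tag{2.1}$$

PROOF. By (1.2), $q(x,z_n(x))=v_n(x)$ for all $x$. The null-decision is therefore never strictly better than $z_n(x)$, so $C\supseteq A_{z_n}$. On $C$ we have $f=\min_dq(\cdot,d)\le v_n$, and Lemma 1.1(a) gives $f\le v_n$ on $X$. Outside $C$ we have $\min_dq(\cdot,d)=v_n$. Thus $f\le\min_dq(\cdot,d)$ everywhere, and
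$$H_zf\le G_z^{g_n}v_n. \tag{2.2}$$

Next put $\psi=H_{A'}f$. Assumption 3 gives $\psi\le H_Cf=f$ on $X_0$. Hence $\psi=H_{A'}H_Cf\ge H_{A'}H_C\psi$, and by iteration
$$\psi\ge(H_{A'}H_C)^j\psi\qquad\text{for all }j\ge1 .$$
The right side is the expected value of $\psi$ after the natural process has been run to $A'$ and then to $C$, $j$ times in succession.

This procedure never goes beyond the first visit to $A'\cap C$, a set that contains $A_0$. Each round that ends before this visit includes a passage from $A'\setminus C$ into $C$. By assumption 4, the procedure therefore comes to rest at $S[x,A'\cap C]$ after finitely many rounds, almost surely. Bounded convergence and the equality $\psi=f$ on $A'$ now give
$$H_{A'\cap C}f\le H_{A'}f. \tag{2.3}$$

Finally,
$$G_{z_{n+1}}^{g_n}v_n=H_Af\le H_{A'\cap C}f\le H_{A'}f\le H_zf\le G_z^{g_n}v_n .$$
The first inequality holds on $C$ by (c), and the third on $X_0$ by assumption 3. Both extend to $X$ by Lemma 1.1(a). The other two are (2.3) and (2.2). $\square$

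**REMARK 2.1.** By (2.3), the set $A'\cap C$ is a possible choice in (c). So the cutting operation can be carried out without assumption 8 of DT, which serves to provide a smallest choice.

**THEOREM 2.1.** *Under assumptions 1–4, $g(z_{n+1})\le g(z_n)$. If $z_{n+1}=z_n$, then $z_n$ is optimal in $Z$.*

PROOF. Taking $z=z_n$ in (2.1) gives $G_{z_{n+1}}^{g_n}v_n\le v_n$. If $z_{n+1}=z_n$, then (2.1) says that $G_z^{g_n}v_n\ge v_n$ for all $z$. Apply Theorem 1.1 in each case. $\square$

### 2.3. *Convergence*

The last assumption combines assumptions 9 and 10 of DT.

**ASSUMPTION 5.** *There are finite numbers $\alpha$ and $\beta$ such that $U_z1\le\alpha$, $|k_z|\le\beta$ and $|t_z|\le\beta$ on $A_z$ for all $z\in Z$. All the states $s_z$ equal one state $s$, and $D(s)$ contains just one decision.*

**THEOREM 2.2.** *Under assumptions 1–5, for all $z\in Z$ and $m\ge1$,*
$$g(z_m)-g(z)\le\frac{\alpha^2\beta\,\{2+3g(z_1)\}}{m\,L_z}. \tag{2.4}$$
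*Consequently $\lim_{m\to\infty}g(z_m)=\inf_{z\in Z}g(z)$.*

PROOF. Adding a constant to $v_n$ affects neither (1.2) nor (2.1), so we take $v_n(s)=0$. By Theorem 2.1, $g_1\ge g_2\ge\dots\ge0$.

Let $z\in Z$, and let $\varphi=H_z\varphi$ be bounded with $\varphi(s)=0$. For any constant $\gamma\ge0$, relation (1.3) shows that
$$\varphi-P_z\varphi\le\gamma\ \text{ on }A_z\qquad\text{implies}\qquad\varphi\le\alpha\gamma\ \text{ on }X. \tag{2.5}$$
We use this twice. First, with the policy $z_n$ and $\varphi=\pm v_n$, it gives
$$|v_n|\le\alpha\beta(1+g_1). \tag{2.6}$$

Second, put $w_n=G_{z_{n+1}}^{g_n}v_n$, and take the policy $z_{n+1}$ and $\varphi=v_{n+1}-w_n$. Since $D(s)$ contains one decision, $w_n(s)=v_n(s)=0$, and so $\varphi(s)=0$. By (2.1), $w_n\le v_n$. Hence, on $A_{z_{n+1}}$,
$$\varphi=(g_n-g_{n+1})\,t_{z_{n+1}}+M_{z_{n+1}}(v_{n+1}-v_n)\le\beta(g_n-g_{n+1})+P_{z_{n+1}}\varphi .$$
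Now (2.5) and (2.1) give, for every $z\in Z$,
$$v_{n+1}-\alpha\beta(g_n-g_{n+1})\le w_n\le G_z^{g_n}v_n .$$
Inserting this in (1.5), with $u=v_n$ and $g=g_n$, we obtain
$$L_z\{g_n-g(z)\}\le\Lambda_z\big(v_n-v_{n+1}+\alpha\beta(g_n-g_{n+1})\big).$$

Add these inequalities for $n=1,\dots,m$. The sum on the left is at least $mL_z\{g_m-g(z)\}$. The sum on the right telescopes. By (2.6) and $\Lambda_z1\le\alpha$, it is at most $\alpha\{2\alpha\beta(1+g_1)+\alpha\beta g_1\}$. This proves (2.4).

Letting $m\to\infty$ gives $\lim g(z_m)\le g(z)$ for every $z\in Z$. Since each $z_m$ belongs to $Z$, the limit is the infimum. $\square$

**REMARK 2.2.** The constant in (2.4) depends on $z$ through $L_z$. The distance from $g(z_m)$ to the infimum is thus $O(1/m)$ if an optimal policy exists, or if $\inf_zL_z>0$. Without such a condition we claim only convergence to the infimum, as DT do.
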